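# A SHORT PROOF OF STRONG CONVERGENCE OF THE HYBRID METHOD FOR FAMILIES OF MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Nakajo, Shimoji and Takahashi on the hybrid method with errors in a real Hilbert space, under their hypotheses. One inequality yields the boundedness of the iterates, the square summability of the steps, and the strong convergence of the whole sequence once a weak cluster point is known to be a common fixed point. The proof uses neither the closedness nor the convexity of the set of common fixed points, nor the Kadec–Klee property. Their condition on all weak cluster points is needed for only one such point.

2020 *Mathematics Subject Classification*: 47H05, 47H09, 47J25.

*Key words and phrases*: Hybrid method, Haugazeau's method, Common fixed point, Strong convergence, Weak cluster point.

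## 1. Introduction

In what follows, $H$ is a real Hilbert space with inner product $(\cdot,\cdot)$, $C$ is a nonempty closed convex subset of $H$, and $n$ ranges over the nonnegative integers. We write $F(T)$ for the set of fixed points of a mapping $T$, and $\omega_w(u_n)$ for the set of weak limits of subsequences of $\{u_n\}$. If a set $D$ has exactly one point nearest to $u$, that point is denoted by $P_D(u)$.

Consider mappings $T_n:C\to C$ with $F=\bigcap_{n=0}^\infty F(T_n)\neq\emptyset$ and numbers $a_n>-1$ with $\liminf_{n\to\infty}a_n>-1$ such that

$$
\|T_nx-z\|^2\le\|x-z\|^2-a_n\|x-T_nx\|^2\qquad(x\in C,\ z\in F(T_n)).
\tag{1}
$$

For errors $\{\varepsilon_n\}\subset H$, Nakajo, Shimoji and Takahashi [8] studied the iteration

$$
\begin{cases}
x_0\in C,\\
z_n=P_C(x_n+\varepsilon_n),\quad y_n=T_nz_n,\\
C_n=\{z\in C\mid \|y_n-z\|^2\le\|x_n+\varepsilon_n-z\|^2-a_n\|z_n-y_n\|^2\},\\
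Q_n=\{z\in C\mid (x_n-z,x_0-x_n)\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0).
\end{cases}
\tag{2}
$$

The case $C=H$, $a_n=1$, $\varepsilon_n=0$ is the method of Haugazeau [5], in the form given by Bauschke and Combettes [2]. Solodov and Svaiter [10] used such a method for resolvents, and Nakajo and Takahashi [9] used the case $a_n=0$ for nonexpansive mappings. The main theorem of [8], Theorem 3.1 there, states that (2) is well defined and that $x_n\to P_F(x_0)$ strongly under either of the following conditions.

(A) $\sum\|\varepsilon_n\|^2<\infty$, and $\omega_w(u_n)\subset F$ for every bounded $\{u_n\}\subset C$ with $\sum\|u_{n+1}-u_n\|^2<\infty$ and $\sum\|u_n-T_nu_n\|^2<\infty$.

(B) $\|\varepsilon_n\|\to0$, and $\omega_w(u_n)\subset F$ for every bounded $\{u_n\}\subset C$ with $\|u_n-T_nu_n\|\to0$.

The shortest earlier argument of this kind known to us is that of Alotaibi, Combettes and Shahzad [1, Proposition 2.1], which applies directly when $C=H$, $a_n=1$ and $\varepsilon_n=0$. Madariaga [6, Theorem 3.1] has recently used the same argument in a stochastic setting; see also Chancelier [3] for mappings on $C$. One must first know that $F$ is closed and convex, so that $P_F(x_0)$ exists. One then identifies every weak cluster point with $P_F(x_0)$ and deduces weak convergence of the whole sequence. Finally one applies the Kadec–Klee property: weak convergence and convergence of the norms imply strong convergence. The proof in [8] has the same ingredients. It also estimates $\|z_n-y_n\|$ by a weighted quadratic inequality with auxiliary parameters, and it refers to an earlier paper for the closedness of $F$ and the existence of the iterates.

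In this paper we prove the full theorem with fewer steps. The inequality that these proofs apply to $x_{n+1}\in Q_n$ applies equally to a weak cluster point $w\in F\subset Q_n$, and then it bounds $\|x_n-w\|$ by a null sequence for *all* $n$. This replaces the preliminary study of $F$, the passage from subsequences to the whole sequence, and the Kadec–Klee step. The estimate of $\|z_n-y_n\|$ reduces to the triangle inequality. Since only one cluster point is used, we also obtain the theorem under weaker hypotheses than (A) and (B).

The induction and the telescoping sum in our proof are the standard ones [1, 2, 5, 8]. The inequality just mentioned is classical, and bounding a distance by a gap in the objective value is a familiar device in outer approximation methods; compare Combettes [4]. Our contribution is the shortened proof.

## 2. Preliminaries and Lemmas

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The proof of the main theorem uses two textbook facts. First, a sequence in a closed ball of $H$ has a weak cluster point, and all its weak cluster points lie in that ball. Second, if $D\subset H$ is nonempty, closed and convex, then $P_D(u)$ exists for each $u\in H$, and

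$$
(P_D(u)-z,\,u-P_D(u))\ge0\qquad(z\in D).
\tag{3}
$$

We also record the following form of the law of cosines.

**Lemma 2.1.** *If $u,v,z\in H$ and $(v-z,u-v)\ge0$, then*

$$
\|v-z\|^2\le\|z-u\|^2-\|v-u\|^2.
$$

*In particular, $\|P_C(u)-z\|\le\|u-z\|$ for all $u\in H$ and $z\in C$.*

*Proof.* Expand $\|u-z\|^2=\|(v-z)+(u-v)\|^2$. For the second assertion, take $v=P_C(u)$ and use (3). ∎

## 3. Strong Convergence Theorems

A bounded sequence has a weak cluster point, so (A) implies the hypothesis of (ii) below and (B) implies that of (iii). Thus the next theorem contains all of [8, Theorem 3.1].

**Theorem 3.1.** *Let $T_n:C\to C$ satisfy (1), where $a_n>-1$ for all $n$ and $\liminf_{n\to\infty}a_n>-1$. Suppose that $F=\bigcap_{n=0}^\infty F(T_n)\ne\emptyset$, and let $x_0\in C$ and $\{\varepsilon_n\}\subset H$.*

(i) *The iteration (2) defines a sequence $\{x_n\}$ in $C$.*

(ii) *Suppose that $\sum\|\varepsilon_n\|^2<\infty$, and that $\omega_w(u_n)\cap F\neq\emptyset$ for every bounded $\{u_n\}\subset C$ with $\sum\|u_{n+1}-u_n\|^2<\infty$ and $\sum\|u_n-T_nu_n\|^2<\infty$. Then $P_F(x_0)$ exists and $x_n\to P_F(x_0)$.*

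(iii) *Suppose that $\|\varepsilon_n\|\to0$, and that $\omega_w(u_n)\cap F\neq\emptyset$ for every bounded $\{u_n\}\subset C$ with $\|u_n-T_nu_n\|\to0$. Then the same conclusion holds.*

*Proof.* (i) Suppose that $x_n\in C$ is defined and $F\subset Q_n$. This holds for $n=0$, as $Q_0=C$. For $z\in F$, (1) and Lemma 2.1 give

$$
\|y_n-z\|^2+a_n\|z_n-y_n\|^2\le\|z_n-z\|^2\le\|x_n+\varepsilon_n-z\|^2.
$$

So $C_n\cap Q_n$ contains $F$. It is closed and convex, because the inequalities defining $C_n$ and $Q_n$ are affine in $z$ once $\|z\|^2$ is cancelled. Hence $x_{n+1}\in C$ is defined, and $F\subset Q_{n+1}$ by (3).

(ii) and (iii). Put $d_n=\|x_n-x_0\|^2$ and $d=\sup_n d_n$. By Lemma 2.1,

$$
\|x_n-z\|^2\le\|z-x_0\|^2-d_n\qquad(z\in Q_n).
\tag{4}
$$

Taking $z\in F$ shows that

$$
d\le\|z-x_0\|^2\qquad(z\in F),
\tag{5}
$$

so $\{x_n\}$ is bounded. Taking $z=x_{n+1}$ gives $\|x_{n+1}-x_n\|^2\le d_{n+1}-d_n$. Hence $d_n\uparrow d$ and $\sum\|x_{n+1}-x_n\|^2\le d$.

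Put $\delta_n=\|x_{n+1}-x_n\|+\|\varepsilon_n\|$ and $r_n=\|z_n-y_n\|$. Since $\inf_na_n>-1$, there is $k\in[0,1)$ with $a_n\ge-k^2$ for all $n$. Lemma 2.1 and $x_{n+1}\in C_n$ give

$$
\|z_n-x_n\|\le\|\varepsilon_n\|,\qquad
\|z_n-x_{n+1}\|\le\delta_n,\qquad
\|y_n-x_{n+1}\|\le\sqrt{\delta_n^2+k^2r_n^2}\le\delta_n+kr_n.
$$

By the triangle inequality through $x_{n+1}$,

$$
(1-k)\,r_n\le2\delta_n,\qquad \|z_{n+1}-z_n\|\le\|\varepsilon_{n+1}\|+\delta_n.
$$

The right-hand sides are square summable in case (ii) and tend to $0$ in case (iii). As $r_n=\|z_n-T_nz_n\|$, in either case the bounded sequence $\{z_n\}\subset C$ has a weak cluster point $w\in F$.

Since $z_n-x_n\to0$, we have $w\in\omega_w(x_n)$, and so $\|w-x_0\|^2\le d$. Now (4) with $z=w$ gives

$$
\|x_n-w\|^2\le d-d_n\to0.
\tag{6}
$$

By (5), $w$ is a point of $F$ nearest to $x_0$. Every such point satisfies (6) for the same reason, and therefore equals $\lim x_n$. Thus $w=P_F(x_0)$. ∎

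**Remark 3.2.** The set $F$ is closed and convex, as stated in [8], although the proof did not use this. Indeed, fix $x$ in the closed convex hull of $F$. Inequality (1) is affine in $z$ and holds for $z\in F$, so it holds for $z=x$. This gives $(1+a_n)\|x-T_nx\|^2\le0$ for every $n$, whence $x\in F$. Describing fixed point sets by half-spaces in this way is a known idea; see [2].

We close with an application in which the weaker hypothesis of (ii) matters. The result is stated in [8, Theorems 3.3(ii) and 3.4(ii)]. Recall Minty's theorem [7]: if $A:H\to2^H$ is maximal monotone and $\lambda>0$, then $(I+\lambda A)^{-1}$ is single valued and defined on all of $H$.

**Theorem 3.3.** *Let $A:H\to2^H$ be maximal monotone with $A^{-1}0\ne\emptyset$. Let $\lambda_n>0$, $\sum\lambda_n^2=\infty$ and $\sum\|\varepsilon_n\|^2<\infty$. Define $\{x_n\}$ by (2) with $C=H$, $T_n=(I+\lambda_nA)^{-1}$, and either $a_n=1$ for all $n$ or $a_n=0$ for all $n$. Then $x_n\to P_{A^{-1}0}(x_0)$.*

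*Proof.* By definition, $F(T_n)=A^{-1}0$ and $(x-T_nx)/\lambda_n\in AT_nx$. Monotonicity gives $(T_nx-z,x-T_nx)\ge0$ for $z\in A^{-1}0$, so (1) follows from Lemma 2.1.

Let $\{u_n\}$ be bounded with $\sum\|u_n-T_nu_n\|^2<\infty$, and put $v_n=(u_n-T_nu_n)/\lambda_n$. Then $\sum\lambda_n^2\|v_n\|^2<\infty$, so $\liminf\|v_n\|=0$. Choose a subsequence along which $v_n\to0$ and $u_n\rightharpoonup w$ for some $w$. Along it, $T_nu_n\rightharpoonup w$ as well. Whenever $q\in Ap$, passing to the limit in $(T_nu_n-p,v_n-q)\ge0$ gives $(w-p,-q)\ge0$. By maximality, $0\in Aw$, and Theorem 3.1(ii) applies. ∎

**Remark 3.4.** Condition (A) can fail in the setting of Theorem 3.3. Take $H=\mathbf R$ and $A=I$, so that $F=\{0\}$. Let $\lambda_n=1$ if $n\in\{1,2,4,8,\dots\}$ and $\lambda_n=2^{-n}$ otherwise. Put $u_0=0$ and $u_n=\sin(\pi\log_2n)$ for $n\ge1$. Then $\sum\lambda_n^2=\infty$, and for $n\ge1$,

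$$
|u_{n+1}-u_n|\le\frac{\pi}{n\ln2},\qquad
|u_n-T_nu_n|=\frac{\lambda_n|u_n|}{1+\lambda_n}\le2^{-n}.
$$

However, $u_{3\cdot4^j}=\sin(\pi\log_23)\ne0$ for all $j\ge0$, so $\omega_w(u_n)\not\subset F$. The hypothesis of Theorem 3.1(ii) is therefore strictly weaker than (A). The verification of (A) in [8, Theorem 3.3(ii)] covers only sequences that converge weakly as a whole, and the proof above closes that gap.
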